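# Cost-Optimal LLM Routing with a Hidden Virtual Queue: The Price of Missing User Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM routers with service level agreements (SLAs) track quality shortfalls in a virtual queue. Under sparse feedback, SLARouter fills the gaps with predictions, so the queue it controls differs from the shortfall that users experience. We ask what it costs to keep the *true* queue short. Under a regularity assumption, and uniformly over feedback rates $\phi\in[0,1]$, the least excess cost per request at mean true backlog $B$ is
$$\frac{\lambda\sigma^2(1-\phi)}{2B}+\Theta\!\left(\frac{(1-\phi)^{2/3}}{B^{4/3}}+\frac1{B^2}\right).$$
Here $\lambda$ is the marginal cost of satisfaction and $\sigma^2$ is the mean conditional variance of an outcome. Any fixed fraction of missing feedback therefore destroys the classical $B^{-2}$ law, even with a perfect predictor. The result extends to noisy judges, and we find the exact second-order constant as feedback becomes complete. Without a safety margin, SLARouter with parameter $V$ has an imputed queue of size $O(V)$ and a true queue of size $e^{\Omega(V)}$. We give a margin and a choice of $V$ that make it optimal up to a logarithmic factor in the second-order term.

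## 1 Introduction

An LLM provider can save money by sending each request to the cheapest adequate model, while promising that a fraction $\alpha$ of responses will be satisfactory. MESS+ [1] enforces this promise with a virtual queue of accumulated shortfalls. SLARouter, by Woisetschläger, Mammadli, Zhang and Wang [2], allows feedback to arrive only with probability $\phi$ and puts a prediction into the queue otherwise. This leaves two issues open.

**The Queue That Users Experience.** When updated with true outcomes, the virtual queue equals the largest shortfall over any window ending at the current request. We call it the *debt*. The debt detects long bad stretches that a lifetime average conceals. The queue bound in [2] concerns the imputed queue only.

**Feedback after Learning Has Ended.** Feedback trains the predictor, but it also tells the router how unlucky it has been. Even an exact predictor cannot say whether an unrated response failed.

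**Research Question.** *How much must a router pay to keep the true debt small when it sees only part of the feedback?*

**Contributions.**

- **A surplus–debt inequality.** For every router, the product of its over-delivery and its mean debt is bounded below in terms of the variance hidden from it (Theorem 1). The proof tracks an entropy of the router's belief about the debt.
- **The optimal trade-off to second order.** We find the exact leading term and the order of the next term, uniformly over feedback channels (Theorem 2, Corollary 1). A new exponent, $4/3$, appears whenever the debt is partly hidden.
- **Consequences for SLARouter.** Its true debt is exponential in $V$, and two parameter changes make it nearly optimal (Theorem 3).

**Related Work.** Table 1 lists the closest guarantees.

| Work | Outcomes seen | Guarantee |
|---|---|---|
| Berry–Gallager [3], Neely [4] | all | excess cost $B^{-2}$, up to logarithms |
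| Drift-plus-penalty [5], MESS+ [1] | all | $O(1/B)$, plus predictor error in [1] |
| Anjarlekar et al. [6] | all | chance constraint at the final time |
| SLARouter [2] | fraction $\phi$ | imputed queue and lifetime average |
| **This paper** | any fixed channel | matching bounds for the true queue |

*Table 1: Guarantees for queue-based cost minimization.*

Our leading term has the form of Kingman's bound [7]. Rolski [8] showed that fluctuating input rates increase mean delay in certain uncontrolled queues. Our routers, in contrast, adapt to their observations and influence the hidden noise. Work on partially observed queues, such as [9], studies the structure of optimal policies. For *observed* queues, the cube-root scaling and Riccati equation below are familiar from drift control [10, 11], and we do not claim them as new. The entropy we use is due to Rao et al. [12], and Lemma 1 is modeled on de Bruijn's identity. We know of no earlier matching bounds for this partially observed trade-off.

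## 2 DebtRouter: Request Routing with Guarantees on the True Queue

### 2.1 Problem Formulation

Requests $x_t$ are IID. On request $x$, model $m\in\{1,\dots,M\}$ costs $c_m(x)\in[0,1]$ and satisfies the user with probability $p_m(x)\in(0,1)$. The router sees $x_t$ and picks $m_t$. The outcome $s_t\sim\mathrm{Bernoulli}(p_{m_t}(x_t))$ is then drawn with fresh randomness.

**Feedback.** The router sees a finite-valued signal $z_t$, drawn from a fixed *channel* that depends only on $s_t$. The *sparse channel* of [2] reveals $s_t$ with probability $\phi$. A judge with fixed error rates is another example.

Let $\mathcal F_t$ be generated by the router's random seed and $(x_i,m_i,z_i)_{i\le t}$. Put $u_t=\Pr\{s_t=1\mid\mathcal F_t\}$. Routers may know the request distribution, the functions $p_m$ and the channel, so our lower bounds also cover routers that must learn them.

**Inference Cost (Objective).** Write $\langle X_t\rangle$ for the limit of $\frac1T\sum_{t\le T}\mathbb E X_t$ along a fixed free ultrafilter. This is the ordinary limit whenever that exists, and it keeps averages linear otherwise. The excess cost is $G=\langle c_{m_t}(x_t)\rangle-c^{\rm OPT}$, where $c^{\rm OPT}$ is the least cost of a stationary policy with expected satisfaction at least $\alpha$.

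**Service Level Agreement (Constraint).** The debt starts at $D_1=0$ and satisfies
$$D_{t+1}=(D_t+\alpha-s_t)^+=\max_{j\le t+1}\sum_{i=j}^t(\alpha-s_i).$$
Its mean is $\bar D=\langle D_t\rangle$.

**Control Problem.** We study a debt budget $B$ and a debt penalty $b>0$:
$$\Delta(B)=\inf\{G:\bar D\le B\},\qquad J(b)=\inf\{G+b\bar D\}.$$
Both infima range over all routers.

### 2.2 Proposed DebtRouter Algorithm

**Prices.** At price $\rho$, the greedy rule minimizes $c_m(x)-\rho p_m(x)$, with ties broken by index. Let $S(\rho)$ be its expected satisfaction, which is nondecreasing in $\rho$. Let $\lambda$ solve $S(\lambda)=\alpha$ and put $\mu=S'(\lambda)$; see Assumption 1 below. Write $m^*(x)$ for the greedy model at price $\lambda$ and $p^*(x)$ for its satisfaction probability. Fix $\mu_0>0$ with
$$|S(\lambda+e)-\alpha|\ge2\mu_0|e|\quad\text{for }|e|\le\lambda .$$

**Hidden and Observed Variance.** Let $\nu(p)$ be the least mean squared error in estimating a $\mathrm{Bernoulli}(p)$ outcome from its signal. Define
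$$\sigma^2=\mathbb E[p^*(1-p^*)],\qquad v=\mathbb E\,\nu(p^*),\qquad w=\alpha(1-\alpha)-v .$$
Under $m^*$, the hidden part $u_t-s_t$ has variance $v$ and the observed part $u_t$ has variance $w$. For the sparse channel, $v=(1-\phi)\sigma^2$.

**Methodology.** DebtRouter drains the hidden noise with a constant safety margin and absorbs the observed noise by moving the price.

> **Algorithm 1 (DebtRouter).** Set $L=b^{-1/3}$, $\varepsilon=\sqrt{vb/(2\lambda)}$ and $Q_1=0$. For each request:
> 1. Route greedily at price $\pi(Q_t)=\big(\lambda+f(Q_t/L)/L\big)^+$, with $\pi(0)=0$.
> 2. Observe $z_t$ and set $Q_{t+1}=(Q_t+\alpha+\varepsilon-u_t)^+$.

On the sparse channel, $u_t$ is the imputation of [2] with an exact predictor.

**Price Curve.** Let $-\zeta\approx-2.338$ be the first zero of the Airy function. For $y>0$, put
$$\Lambda=\zeta\Big(\frac{w^2}{2\mu}\Big)^{1/3},\qquad \psi(y)=\mathrm{Ai}\Big(\big(\tfrac{2\mu}{w^2}\big)^{1/3}y-\zeta\Big),\qquad f_A=-\frac w\mu\frac{\psi'}{\psi}.$$
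Airy's equation gives
$$y+\tfrac w2f_A'(y)-\tfrac\mu2f_A(y)^2=\Lambda.\tag{1}$$
The identity $\mathrm{Ai}'(x)^2-x\,\mathrm{Ai}(x)^2=\int_x^\infty\mathrm{Ai}^2$ and the standard asymptotics of $\mathrm{Ai}$ show that $f_A$ increases from $-\infty$ to $\infty$, with $f_A'(y)\to0$ as $y\to\infty$.

Given an accuracy $\eta\in(0,1]$, let $K=\max\{2\lambda,4/\mu_0\}$. The function $f$ has three pieces:

- On $(0,\eta]$, it equals $-K/y$.
- It continues as $f_A(y-\eta+y_0)$, where $f_A(y_0)=-K/\eta$, until the point $y_1$ at which $f(y_1)=1/(\mu\eta)$.
- After $y_1$, it continues linearly with slope $\eta$.

## 3 Performance Analysis

Proofs are in Appendix A. Constants may depend on $\alpha$ and the distribution of costs and satisfaction probabilities. They never depend on the channel or the router.

### 3.1 SLA Satisfaction

For a bounded random variable $X$ with survival function $\bar F(y)=\Pr\{X>y\}$, define the cumulative residual entropy $\mathcal E(X)=-\int_{\mathbb R}\bar F\log\bar F$. It is invariant under translation.

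**Lemma 1.** *(i) $\mathcal E(X)-\mathcal E(X^+)\le\mathbb E X^-$.*

*(ii) Let $X\ge0$, and let $H$ be independent of $X$ with $|H|\le1$, mean zero and variance $h$. For every Borel $\vartheta:[-1,\infty)\to[0,1]$, we have $\mathcal E(X+H)-\mathcal E(X)\ge h\,\Gamma^+$, where*
$$\Gamma=\mathbb E\inf_{|\xi|\le1}\vartheta(X+\xi)-\frac{1+\|\vartheta\|_\infty}2\,\mathbb E\int_{-1}^{X+1}\vartheta^2 .$$

We apply this to the router's belief about $D_t$. Observed increments only translate the belief, while hidden noise raises its entropy. Entropy is removed only by reflection at zero, that is, by delivering satisfaction when nothing is owed.

**Theorem 1.** *Let $v_{\min}=\mathbb E\min_m\nu(p_m(x))$. Every router with $\bar D<\infty$ satisfies*
$$\big(\langle s_t\rangle-\alpha\big)\,(\bar D+3)\ge v_{\min}/2 .$$

### 3.2 Cost Optimality

**Assumption 1.** There is a $\lambda>0$ such that:

1. $S(\lambda)=\alpha$, and $S$ is differentiable at $\lambda$ with $\mu=S'(\lambda)>0$.
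2. The gap between the two smallest values of $c_m(x)-\lambda p_m(x)$ satisfies $\Pr\{\mathrm{gap}\le y\}\le Ay$ for some $A$ and all $y>0$.
3. $p^*(x)$ is not almost surely constant.

The assumption says that satisfaction responds smoothly to price. An example has costs $0$ and $1$, $x$ uniform on $[0,1]$, $p_1=\frac14$, $p_2=\frac14+\frac x2$ and $\alpha=\frac7{16}$. Item 3 gives $w\ge w_0:=\operatorname{Var}p^*>0$ for every channel. We impose Assumption 1 for the remaining results.

**Theorem 2.** *There is a $c_0>0$ with the following property. For every $\eta>0$ there are $b_0,v_0>0$ such that, for every channel and every $b\le b_0$,*
$$c_0\,b^{2/3}\;\le\;J(b)-\sqrt{2\lambda vb}\;\le\;(\Lambda+\eta)\,b^{2/3}.$$
*DebtRouter achieves the upper bound. If $v\le v_0$, the lower bound holds with $\Lambda-\eta$ in place of $c_0$.*

Theorem 1 is nearly tight when the belief is exponential. The second-order term arises because observed noise keeps pushing the belief away from that shape. The router must either pay to cancel this noise or pay for the extra entropy production. The proof reduces this choice to a scalar control problem for a soft minimum of the belief.

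**Corollary 1.** *For all sufficiently large $B$, uniformly over channels,*
$$\Delta(B)=\frac{\lambda v}{2B}+\Theta\big(v^{2/3}B^{-4/3}+B^{-2}\big).$$

Setting $v=(1-\phi)\sigma^2$ gives the formula in the abstract. The $B^{-2}$ law survives exactly when $1-\phi=O(1/B)$.

### 3.3 The True Debt of SLARouter

Consider SLARouter with an exact predictor and target $\alpha+\varepsilon$. It updates $Q_t$ as in Algorithm 1 and routes greedily at price $Q_t/V$, except that it explores with a probability tending to zero. It does not need to know $\lambda$ or $\mu$ to set this price.

**Theorem 3.** *There are $c_1,C>0$ such that the following hold.*

*(a) If $\varepsilon=0$ and $V$ is large, then $\langle Q_t\rangle\le CV$, but $\bar D\ge v_{\min}e^{c_1V}-3$.*

*(b) If $b$ is small, $\varepsilon=\sqrt{vb/(2\lambda)}+b$ and $V=(b\log\frac1b)^{-2/3}$, then*
$$G+b\bar D\le\sqrt{2\lambda vb}+C\big(b\log\tfrac1b\big)^{2/3}.$$

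On the sparse channel, $v_{\min}>0$ for every $\phi<1$. Part (a) is consistent with the guarantees of [2], which do not concern $D_t$.

## 4 Practical Considerations

**Safety Margin and Choice of $V$.** The authors of [2] recommend setting the target slightly above the contractual level. For fixed $v>0$, a large debt budget $B$ corresponds to $b\approx\lambda v/(2B^2)$. Theorem 3(b) then prescribes a margin of about $v/(2B)$, and $V$ of order $B^{4/3}$ up to logarithms.

**Value of Feedback and Judges.** The leading cost is linear in $1-\phi$. A feedback rate of $20\%$ therefore leaves $80\%$ of the leading cost of having no feedback. At $p=\frac12$, a judge that rates every response with symmetric error rate $q$ has $\nu=q(1-q)$. A judge with $q=5.6\%$ thus hides as much variance as exact feedback at rate $79\%$, before counting the judge's own cost.

## 5 Conclusion

Missing feedback has a price that no predictor can remove. We determined it exactly to first order and up to constants to second order. Our results concern long-run averages with IID requests, and the upper bounds assume an exact predictor. The second-order constant is exact only as $v\to0$. Finding it for general $v$, and bounding the debt while the predictor is being trained, remain open.

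## References

[1] H. Woisetschläger, R. Zhang, S. Wang, H.-A. Jacobsen. MESS+: Dynamically learned inference-time LLM routing in model zoos with service level guarantees. *NeurIPS*, 2025.

[2] H. Woisetschläger, A. Mammadli, R. Zhang, S. Wang. Cost-optimal LLM routing with limited user feedback under user satisfaction guarantees. arXiv:2606.19376, 2026.

[3] R. Berry, R. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*, 2002.

[4] M. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inf. Theory*, 2007.

[5] M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. 2010.

[6] A. Anjarlekar, R. Etesami, R. Srikant. Chance-constrained personalized LLM routing with online preference learning. arXiv:2610.22695, 2026.

[7] J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

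[8] T. Rolski. Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.*, 1981.

[9] S. Chadaga, E. Modiano. Load balancing with partial queue information: threshold optimality and indexability. arXiv:2609.28219, 2026.

[10] B. Ata, J. M. Harrison, L. Shepp. Drift rate control of a Brownian processing system. *Ann. Appl. Probab.*, 2005.

[11] J. Kim, R. Randhawa. The value of dynamic pricing in large queueing systems. *Oper. Res.*, 2018.

[12] M. Rao, Y. Chen, B. Vemuri, F. Wang. Cumulative residual entropy: a new measure of information. *IEEE Trans. Inf. Theory*, 2004.

[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[14] L. Huang, M. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Autom. Control*, 2011.

## Appendix A: Proofs

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and
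$$Y_t=\alpha-u_t,\quad H_t=u_t-s_t,\quad h_t=u_t(1-u_t),\quad \ell_t=(D_t+\alpha-s_t)^-,\quad \hat D_t=\mathbb E_{t-1}D_t .$$
Then $D_{t+1}=D_t+Y_t+H_t+\ell_t$.

The router sees outcomes only through signals, so the likelihood of its history factorizes over $s_1,\dots,s_t$. Given $\mathcal F_t$, these outcomes are therefore independent $\mathrm{Bernoulli}(u_i)$ variables. In particular, $D_t$ has the same law given $\mathcal F_t$ as given $\mathcal F_{t-1}$. Given $\mathcal F_t$, the variable $H_t$ is independent of $D_t$, with mean zero and variance $h_t$.

Since $|D_{t+1}-D_t|\le1$, we have $D_{T+1}^2\le T+2\sum_{t\le T}D_t$. Hence $\bar D<\infty$ implies, along the ultrafilter,
$$\mathbb ED_{T+1}/T\to0,\qquad\text{and so}\qquad\langle\ell_t\rangle=\langle s_t\rangle-\alpha.\tag{2}$$

### A.1 Proof of Lemma 1

(i) The difference equals $\int_{-\infty}^0-\bar F\log\bar F\le\int_{-\infty}^0(1-\bar F)=\mathbb EX^-$.

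(ii) Write $\mathrm{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW\ge0$. Translation invariance gives
$$\mathcal E(X+H)-\mathcal E(X)=\int_{\mathbb R}\mathrm{Ent}\big(\bar F(y-H)\big)\,dy\ge0 .$$
For $y\ge-1$, the Gibbs variational inequality bounds the integrand below by
$$\vartheta(y)\,\mathbb E[H\bar F(y-H)]-\Pr\{X+H>y\}\log\mathbb Ee^{\vartheta(y)H}.$$
Let $\Theta(y)=\int_{-1}^y\vartheta$. The first term integrates to
$$\mathbb E[H\Theta(X+H)]=\mathbb E\big[H\big(\Theta(X+H)-\Theta(X)\big)\big]\ge h\,\mathbb E\inf_{|\xi|\le1}\vartheta(X+\xi).$$
For the second term, use $X+H\le X+1$ and
$$\log\mathbb Ee^{\theta H}\le h(e^\theta-1-\theta)\le h\theta^2(1+\theta)/2\qquad(0\le\theta\le1).\qquad\square$$

### A.2 Proof of Theorem 1

Let $\mathcal E_t$ be the entropy of the law of $D_t$ given $\mathcal F_{t-1}$. Choose any $\mathcal F_{t-1}$-measurable test function $\vartheta_t$, and let $\Gamma_t$ be its value in Lemma 1 for this law. Both parts of the lemma together give
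$$\mathcal E_{t+1}\ge\mathcal E_t+h_t\Gamma_t^+-\mathbb E_t\ell_t .$$
Since $D_{T+1}\le T$, Jensen's inequality gives $\mathbb E\mathcal E_{T+1}/T\le-y\log y$ with $y=\mathbb ED_{T+1}/T$. This tends to zero by (2). Telescoping yields
$$\langle\ell_t\rangle\ge\langle h_t\Gamma_t^+\rangle.\tag{3}$$

Take $\vartheta_t\equiv\theta=1/(\bar D+3)$. Then $\langle\Gamma_t\rangle=\theta-\frac12\theta^2(1+\theta)(\bar D+2)\ge\theta/2$. Since $\mathbb E_{t-1}h_t\ge v_{\min}$, equations (2) and (3) finish the proof. $\square$

### A.3 Consequences of Assumption 1

Let $g(\rho)=\rho\alpha+\mathbb E\min_m(c_m-\rho p_m)$. This function is concave with supergradient $\alpha-S(\rho)$, and $g(\lambda)=c^{\rm OPT}$ by weak duality. Hence
$$g(\lambda+e)-g(\lambda)=-\big(\tfrac\mu2+o(1)\big)e^2\quad(e\to0),\qquad g(\lambda+e)-g(\lambda)\le-\mu_0|e|\min\{|e|,\lambda\}\quad(e\ge-\lambda).\tag{4}$$

Define
$$r_t=\mathbb E_{t-1}\big[c_{m_t}-\lambda p_{m_t}\big]+\lambda\alpha-g(\lambda)\ge0,\qquad d_t=\Pr\{m_t\ne m^*(x_t)\mid\mathcal F_{t-1}\}.$$
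The gap condition gives $r_t\ge y(d_t-Ay)$ for all $y>0$. Taking $y=d_t/(2A)$, and using (2), we obtain
$$d_t^2\le4Ar_t,\qquad G=\langle r_t\rangle+\lambda\langle\ell_t\rangle\quad\text{if }\bar D<\infty.\tag{5}$$

By the definition of $g$, every $\mathcal F_{t-1}$-measurable $e$ satisfies
$$r_t+e\,\mathbb E_{t-1}Y_t\ge g(\lambda+e)-g(\lambda).\tag{6}$$
Equality holds if the router is greedy at price $\lambda+e$. In that case $d_t\le A|e|$, because disagreement with $m^*$ requires a gap of at most $|e|$.

The function $\nu$ is nonnegative and, as a minimum of linear functions, concave. Thus $\nu(p)\ge p(1-p)\nu(p')$ for all $p,p'$, which gives $\sup\nu\le v/\sigma^2$. Comparing with $m^*$ now yields
$$|\mathbb E_{t-1}h_t-v|\le v\,d_t/\sigma^2,\qquad|\mathbb E_{t-1}Y_t^2-w|\le d_t.\tag{7}$$

Below, $L=b^{-1/3}$. All $o(1)$ terms refer to $b\to0$, uniformly over channels and routers, with auxiliary parameters and functions fixed.

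### A.4 Proof of Theorem 2: Upper Bound

**Splitting the debt.** Let $R_1=0$ and $R_{t+1}=(R_t+H_t-\varepsilon)^+$. Induction gives $D_t\le Q_t+R_t$. If $v=0$, then $R_t\equiv0$ and all terms involving it are omitted.

In this subsection, expectations are conditioned on the entire past, including hidden outcomes. We have $\mathbb E[R_{t+1}^2-R_t^2]\le-2\varepsilon R_t+\mathbb Eh_t+\varepsilon^2$. Since $bv/(2\varepsilon)=\lambda\varepsilon$, (7) gives
$$\frac b{2\varepsilon}\mathbb E[R_{t+1}^2-R_t^2]+bR_t\le\lambda\varepsilon\big(1+d_t/\sigma^2\big)+b\varepsilon/2.\tag{8}$$

**Lyapunov drift.** Extend $\pi$ by zero to negative arguments and let $\Psi(Q)=\int_0^Q\pi$. Then $\Psi(Q_{t+1})=\Psi(Q_t+Y_t+\varepsilon)$, and $|Y_t+\varepsilon|\le1$ for small $b$.

Put $e=\pi(Q_t)-\lambda$, and let $\pi'_*$ be the essential supremum of $\pi'$ on $[Q_t-1,Q_t+1]$. Let $\Phi_t=\Psi(Q_t)+bR_t^2/(2\varepsilon)$. Taylor's formula, equality in (6), and (8) give
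$$\mathbb E[c_{m_t}+\Phi_{t+1}-\Phi_t]+b(Q_t+R_t)\le c^{\rm OPT}+2\lambda\varepsilon+W,$$
where
$$W=g(\lambda+e)-g(\lambda)+C\varepsilon|e|+\tfrac12\pi'_*\min\{1,\,w+A|e|+3\varepsilon\}+bQ_t+\tfrac12b\varepsilon .$$
We show that $L^2W\le\Lambda+2\eta+o(1)$ for every $y=Q_t/L$. Note that $\varepsilon=O(L^{-3/2})$. The constants below are uniform in $w\in[w_0,\frac14]$ by compactness.

**Small queues, $y\le\eta/2$.** Put $\tilde Q=\max\{Q_t,K/\lambda\}\ge2$. Then $e=-K/\tilde Q$ and $\pi'_*\le4K/\tilde Q^2=4e^2/K\le\mu_0e^2$. By (4),
$$L^2W\le-\tfrac{\mu_0}2(Le)^2+o(1)|Le|+\eta+o(1)\le\eta+o(1).$$

**Large queues, $y\ge y_2$.** Choose $y_2\ge y_1+1$ so that $y+1\le2f(y)/\eta$ and $\mu_0f(y)\ge1+2/\eta$ for all $y\ge y_2$. For large $L$, (4) gives
$$L^2W\le-(1+2/\eta)f(y)+o(1)f(y)+y+1\le0 .$$

**Intermediate queues, $\eta/2\le y\le y_2$.** Here $e=O(1/L)$. By (4) and the continuity of $f$, it suffices to check on each piece of $f$ that
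$$y+\tfrac w2f'-\tfrac\mu2f^2\le\Lambda+2\eta.$$

- On the first piece, the left side is at most $\eta$, because $K\ge w/\mu$.
- On the second piece, it equals $\Lambda+\eta-y_0$ by (1).
- On the third piece, $\frac w2f'\le\eta$. The function $y-\frac\mu2f^2$ starts at no more than $\Lambda+\eta$ and has derivative $1-\mu\eta f\le0$.

Finally, $\Phi_1=0$, $\Phi_t\ge0$ and $2\lambda\varepsilon=\sqrt{2\lambda vb}$. Telescoping and replacing $\eta$ by $\eta/3$ proves the upper bound, in fact at every finite horizon. $\square$

### A.5 Proof of Theorem 2: Lower Bound

Let $\Lambda_0\ge\Lambda$ be the value of $\Lambda$ at $w=\alpha(1-\alpha)$. We may assume that the router satisfies
$$G+b\bar D\le\sqrt{2\lambda vb}+(\Lambda_0+1)L^{-2},\tag{9}$$
since otherwise there is nothing to prove. By (5), this implies $\langle d_t\rangle=O(L^{-3/4})$ and $\bar D=O(L^{3/2})$.

Fix $\delta\in(0,1]$ and define
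$$k=\delta L,\qquad\theta=\min\Big\{\sqrt{\tfrac{2b}{\lambda v}},\ \tfrac1{\sqrt\delta L}\Big\},\qquad\kappa=\frac{\lambda v\theta^2}{2b}\in[0,1].$$
Then $\theta k\le1$, $v\theta=O(L^{-3/2})$ and $\theta L^2\to\infty$. There are two cases:
$$\kappa=1:\ \sqrt{2\lambda vb}=\lambda v\theta;\qquad\quad\kappa<1:\ \theta k=\sqrt\delta\ \text{ and }\ \sqrt{2\lambda vb}\le2\sqrt\delta\,L^{-2}.\tag{10}$$

We summarize the router's belief by
$$N_t=\mathbb E_{t-1}e^{-D_t/k},\qquad Z_t=-\delta\log\frac{N_t}{\theta k}.$$
An exponential belief with mean $1/\theta\gg k$ has $Z_t\approx0$.

**Step 1: Displacement produces extra entropy.** Let
$$U(z)=(z-3\delta)^++\delta^{-1}\mathbf 1\{z\le-\delta\log(6/\delta)\}.$$
We choose $\vartheta_t$ with $\|\vartheta_t\|_\infty\le2\theta/\delta$ such that
$$\Gamma_t\ge\theta-\frac{\theta^2}2\Big[(1+2\theta/\delta)(\hat D_t+2)-L\,U(Z_t)\Big].\tag{11}$$
If $U(Z_t)=0$, the choice $\vartheta_t\equiv\theta$ works.

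If $Z_t>3\delta$, put $y=LZ_t$ and $\vartheta_t(x)=\theta\mathbf 1\{x\ge y-1\}$. Since $\mathbb E_{t-1}e^{(y-D_t)/k}=\theta k$, we have
$$\Pr\{D_t<y\mid\mathcal F_{t-1}\}\le\theta k,\qquad\mathbb E_{t-1}(y-D_t)^+\le\theta k^2\le k.$$
Therefore
$$\Gamma_t\ge\theta-\theta^2k-\tfrac12\theta^2(1+\theta)(\hat D_t+2-y+k),$$
which implies (11). The same estimate gives $\hat D_t\ge y-k$. So at all times,
$$\hat D_t\ge L(Z_t-3\delta)^+.\tag{12}$$

If $Z_t\le-\delta\log(6/\delta)$, then $N_t\ge6\theta k/\delta$. Take $\vartheta_t(x)=\theta(1+\delta^{-1}e^{-(x+1)/k})$. For $k\ge3$, the first term of $\Gamma_t$ is at least
$$\theta\big(1+N_t/(2\delta)\big)\ge\theta+3\theta^2k/\delta^2.$$
The integral of $\vartheta_t^2$ is at most $\theta^2(D_t+2+\frac52k/\delta^2)$, and $1+\|\vartheta_t\|_\infty\le2$ for small $b$. Since $k/\delta^2=L/\delta$, (11) follows.

Now $\Gamma_t^+\le2\theta/\delta$, so (3) and (7) give
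$$\langle\ell_t\rangle\ge v\langle\Gamma_t\rangle-O(v\theta\langle d_t\rangle)=v\langle\Gamma_t\rangle-O(L^{-9/4}).$$
Insert (11) and use $b\theta\bar D=O(L^{-5/2})$:
$$\lambda\langle\ell_t\rangle+b\bar D\ge\lambda v\theta+b\big[\kappa L\langle U(Z_t)\rangle+(1-\kappa)\bar D\big]-o(L^{-2}).$$
If $\kappa<1$, then $N_t\le1$ and $\theta k=\sqrt\delta$ force the indicator in $U(Z_t)$ to vanish. In that case (12) gives $\bar D\ge L\langle U(Z_t)\rangle$. By (10), in both cases,
$$L^2\big(\lambda\langle\ell_t\rangle+b\bar D-\sqrt{2\lambda vb}\big)\ge\langle U(Z_t)\rangle-2\sqrt\delta\,\mathbf 1\{\kappa<1\}-o(1).\tag{13}$$

**Step 2: The displacement follows the observed noise.** Since $|D_{t+1}-D_t|\le1$, we have $e^{-1/k}\le N_{t+1}/N_t\le e^{1/k}$. Hence $|Z_{t+1}-Z_t|\le1/L$.

Before reflection, the updated moment is
$$N_t'=\mathbb E_te^{-(D_t+Y_t+H_t)/k}=N_t\,e^{-Y_t/k}\,\mathbb E_te^{-H_t/k}.$$
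Reflection lowers it by $N_t'-N_{t+1}=\mathbb E_t[e^{\ell_t/k}-1]\le2\mathbb E_t\ell_t/k$. Taking logarithms gives
$$L(Z_{t+1}-Z_t)=Y_t-\xi_t+P_t,$$
where
$$0\le\xi_t:=k\log\mathbb E_te^{-H_t/k}\le\frac{h_t}k,\qquad0\le P_t:=k\log\frac{N_t'}{N_{t+1}}\le\frac{6\,\mathbb E_t\ell_t}{N_t}.$$

By (5), (9) and (10), $\langle\ell_t\rangle\le v\theta+O(L^{-2})$. On $\{Z_t\le z_0\}$ we have $N_t\ge\theta ke^{-z_0/\delta}$. Since $\theta L^2\to\infty$, for each fixed $z_0$,
$$L\langle P_t\mathbf 1\{Z_t\le z_0\}\rangle\le C_1v+o(1),\qquad C_1=C_1(\delta,z_0).\tag{14}$$

**Step 3: A verification inequality.** Let $\varphi\in C^2(\mathbb R)$ be constant on each side of some interval $[-z_0,z_0]$, with $\varphi(z_0)\ge0$. Let $F$ be an antiderivative of $\varphi$.

The variable $Z_t$ is bounded below because $N_t\le1$. By (12) and (2), it follows that $\mathbb E|Z_{T+1}|/T\to0$. Thus $\langle F(Z_{t+1})-F(Z_t)\rangle=0$.

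Expand this increment to second order. The remainder is $O(L^{-3})$, and
$$\big|L^2(Z_{t+1}-Z_t)^2-Y_t^2\big|\le2(\xi_t+P_t).$$
As $\varphi'$ vanishes above $z_0$, (7) and (14) yield
$$0=L\big\langle\varphi(Z_t)(Y_t-\xi_t+P_t)\big\rangle+\tfrac w2\langle\varphi'(Z_t)\rangle+o(1).$$
Apply (6) with $e=\varphi(Z_t)/L$, use (4), and substitute this identity:
$$L^2\langle r_t\rangle\ge\big\langle\tfrac w2\varphi'(Z_t)-\tfrac\mu2\varphi(Z_t)^2-L\varphi(Z_t)\xi_t+L\varphi(Z_t)P_t\big\rangle-o(1).$$

Bound the $\xi_t$ term by (7). The $P_t$ term can be negative only when $Z_t\le z_0$, where (14) applies. Adding (13) and using (5), we obtain
$$\begin{aligned}L^2\big(G+b\bar D-\sqrt{2\lambda vb}\big)\ge{}&\inf_z\Big\{U+\tfrac w2\varphi'-\tfrac\mu2\varphi^2-\tfrac v\delta\varphi^+\Big\}\\&-C_1v\|\varphi^-\|_\infty-2\sqrt\delta\,\mathbf 1\{\kappa<1\}-o(1).\end{aligned}\tag{15}$$

**Step 4: Small hidden variance.** Fix $\eta>0$ and take $f_A$ at $w=\alpha(1-\alpha)$. Choose $z_1>0$ such that $f_A>0$ and $\frac w2f_A'\le\eta$ on $[z_1,\infty)$.

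Choose a nondecreasing $\varphi$ as in Step 3 that equals $f_A(z+2\eta)$ on $[-\eta,z_1]$ and lies between $0$ and $f_A(z+2\eta)$ beyond $z_1$. Then choose $\delta$ so small that
$$\max\{3\delta,\ \delta\log(6/\delta),\ 2\sqrt\delta\}\le\eta,\qquad1/\delta\ge\Lambda_0+\tfrac\mu2\|\varphi\|_\infty^2.$$

At $w=\alpha(1-\alpha)$, the quantity $U+\frac w2\varphi'-\frac\mu2\varphi^2$ satisfies three bounds:

- It is at least $\Lambda_0$ for $z\le-\eta$, by the choice of $\delta$.
- It is at least $\Lambda_0-3\eta$ on $[-\eta,z_1]$, by (1).
- It is at least $\Lambda_0-4\eta$ beyond $z_1$, by (1) and the choice of $z_1$.

The true value of $w$ differs from $\alpha(1-\alpha)$ by $v$. So (15) is at least $\Lambda_0-5\eta-O(v)-o(1)$. After rescaling $\eta$, this proves the last claim of the theorem. It also gives the lower bound $\Lambda_0/2$ for all $v\le v_1$, with some fixed $v_1>0$.

**Step 5: The remaining channels.** Let $v\ge v_1$ and $\delta=1$. Then $\kappa=1$ for small $b$, and $U\ge1$ outside $[-2,4]$.

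Take $\varphi=\tau\varphi_1$, where $\varphi_1\ge0$ is nondecreasing, is as in Step 3, and equals $e^{2z/w_0}$ on $[-2,4]$. Since $v\le\frac14$ and $w\ge w_0$, the expression in braces in (15) is at least $\varphi(\frac34-\frac\mu2\varphi)$ on $[-2,4]$. Elsewhere it is at least $1-O(\tau)$.

A small fixed $\tau>0$ makes both bounds at least $\frac\tau2e^{-4/w_0}$. Because $\varphi^-=0$ and $\kappa=1$, the only remaining term in (15) is $o(1)$. Together with Step 4, this proves the lower bound for every channel. $\square$

### A.6 Proof of Corollary 1

Mixing two routers with an initial coin shows that $\Delta$ is convex. Also, $J(b)=\inf_B\{\Delta(B)+bB\}$. Hence, for large $B$,
$$\Delta(B)=\sup_{b>0}\{J(b)-bB\}.$$
The function $J$ is concave and nonnegative, so $J(b)\le bJ(b_0)/b_0$ for $b\ge b_0$. These values of $b$ contribute nothing positive once $B\ge J(b_0)/b_0$.

For $b\le b_0$, put $y=\sqrt b$ and $y_*=\sqrt{\lambda v/2}\,/B$. Theorem 2 gives
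$$J(b)-bB=\frac{\lambda v}{2B}-B(y-y_*)^2+\Theta(y^{4/3}).$$
For the upper bound, use $y^{4/3}\le2y_*^{4/3}+2|y-y_*|^{4/3}$ and $\sup_{z\ge0}\{Cz^{4/3}-Bz^2\}=O(B^{-2})$. For the lower bound, take $y=y_*+\tau B^{-3/2}$ with a small fixed $\tau>0$. Both give a remainder of order $y_*^{4/3}+B^{-2}$. $\square$

### A.7 Proof of Theorem 3

**Concentration of the imputed queue.** This step is a standard exponential drift argument [13, 14]. Let $O_t=Q_t-\lambda V$. Fix $a\in[1,\lambda V]$, put $\gamma=\mu_0a/(2V)\le\frac14$, and suppose that $\varepsilon\le\gamma$.

When $|O_t|\ge a$, the increment $Y_t+\varepsilon$ has conditional mean directed toward $O=0$. For large $t$, its size is at least $2\gamma$, because $2\mu_0a/V=4\gamma$ and the exploration probability vanishes. Reflection at $Q=0$ only decreases $|O_{t+1}|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{\gamma|O_{t+1}|}\le(1-\gamma^2)\,\mathbb Ee^{\gamma|O_t|}+e^{\gamma(a+1)}.$$
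Therefore
$$\limsup_t\mathbb Ee^{\gamma|O_t|}\le\gamma^{-2}e^{\gamma(a+1)}.\tag{16}$$

**Part (a).** Take $a=\lambda V/2$, so that $\gamma=\mu_0\lambda/4$ is a constant. Jensen's inequality and (16) give $\langle Q_t\rangle\le CV$. Markov's inequality gives $\limsup_t\Pr\{Q_t=0\}\le Ce^{-\gamma\lambda V/2}$.

Sum the inequality $Q_{t+1}\le Q_t+\alpha-u_t+\mathbf 1\{Q_{t+1}=0\}$ over $t$. This yields
$$\langle s_t\rangle-\alpha=\langle u_t\rangle-\alpha\le Ce^{-\gamma\lambda V/2}.$$
If $\bar D<\infty$, Theorem 1 now gives the claim for large $V$. If $\bar D=\infty$, there is nothing to prove.

**Part (b).** Take $a=\sqrt V$. Then $\gamma=\mu_0/(2\sqrt V)\ge\varepsilon$ for small $b$, and the right side of (16) is $O(V)$. Define $R_t$ as in A.4, with margin $\varepsilon_0=\varepsilon-b$.

Write $\alpha-s_i=(Y_i+\varepsilon)-b+(H_i-\varepsilon_0)$ and sum over windows:
$$D_t\le R_t+|O_t|+\max_{j\le t}\{|O_j|-b(t-j)\}.$$
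The expectation of the maximum is at most
$$\gamma^{-1}\log\sum_{j\le t}e^{-\gamma b(t-j)}\,\mathbb Ee^{\gamma|O_j|}.$$
By (16), its upper limit as $t\to\infty$ is $O(\sqrt V\log\frac1b)$. The same bound holds for $\mathbb E|O_t|$.

The price deviation $e_t=O_t/V$ therefore satisfies $\langle|e_t|\rangle=O(V^{-1/2}\log\frac1b)$. Exploration does not affect the averages, since its probability vanishes and $\mathbb EQ_t$ is bounded. In particular, $\langle d_t\rangle\le A\langle|e_t|\rangle$.

Apply equality in (6) with the Lyapunov function $Q^2/(2V)$. Since $g(\lambda+e_t)\le g(\lambda)$, this gives
$$G\le\lambda\varepsilon+\varepsilon\langle|e_t|\rangle+\frac1{2V}.$$
Inequality (8), with $\varepsilon_0$ in place of $\varepsilon$, gives $b\langle R_t\rangle\le\lambda\varepsilon_0(1+\langle d_t\rangle/\sigma^2)+b\varepsilon_0/2$. Adding these bounds,
$$G+b\bar D\le\sqrt{2\lambda vb}+O\Big(b+\sqrt{b/V}\,\log\tfrac1b+\tfrac1V+b\sqrt V\log\tfrac1b\Big).$$
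At $V=(b\log\frac1b)^{-2/3}$, the remainder is $O\big((b\log\frac1b)^{2/3}\big)$. $\square$
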